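# LIMITS ON STEP-SIZE GROWTH IN THE SELF-ADAPTIVE POPOV METHOD FOR LIPSCHITZ VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** Variational inequality; Pseudomonotonicity; Popov's method; Self-adaptive algorithm; Increasing step sizes

**ABSTRACT**

The self-adaptive Popov method of Linh and Thang multiplies its step size by $\delta\in(0,1)$ when a local Lipschitz test with tolerance $\rho$ fails, and never enlarges it. We study how much growth can be allowed. Let $\rho\in(0,\frac12)$, and let a passed test at iteration $n$ multiply the step by $\gamma_n\ge1$, where $\{\gamma_n\}$ is a prescribed bounded sequence. Put $S_n=\sum_{j<n}\ln\gamma_j$. The method converges for all solvable Lipschitz pseudomonotone problems in Euclidean spaces if and only if $\{S_n\}$ is bounded. For solvable Lipschitz monotone problems, the critical order of $S_n$ is $\sqrt{\ln n}$. Writing $\Gamma=\limsup S_n/\sqrt{\ln(1/\delta)\ln n}$, we prove weak convergence in every Hilbert space when $\Gamma<1-2\rho$. We construct a divergent example in a Hilbert space when $\Gamma>1$, and on a box in $\mathbb R^3$ when $\Gamma>\sqrt2$.

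## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, for instance $\mathbb R^M$. Given a nonempty closed convex set $C\subset\mathcal H$ and a mapping $A:C\to\mathcal H$, we consider the problem

$$\text{find }x^*\in C\text{ with }\langle A(x^*),y-x^*\rangle\ge0\quad\forall y\in C.\tag{VI(A,C)}$$

Building on Popov [2] and Hai [3], Linh and Thang [1] studied the iteration

$$x^{n+1}=P_C(x^n-\lambda_nA(y^n)),\qquad y^{n+1}=P_C(x^{n+1}-\lambda_nA(y^n)),\tag{1}$$

controlled by the test

$$\lambda_n\|A(y^n)-A(y^{n-1})\|\le\rho\|y^n-y^{n-1}\|.\tag{2}$$

The step size is kept if (2) holds and is multiplied by $\delta$ otherwise. No iterate is rejected. They proved convergence in $\mathbb R^M$ for Lipschitz pseudomonotone $A$ and $\rho<\frac13$.

This rule cannot recover from a step that is too small. The natural improvement is to multiply the step by some $\gamma_n\ge1$ whenever (2) holds. In related methods, growth is commonly admitted under a summability condition, as in He, Yang and Wang [4] and Liu and Yang [5]. Malitsky's golden ratio algorithm [6] even permits geometric growth; see also the recent methods [7], [8]. However, it limits the step by the measured value of a difference quotient, whereas the rule of [1] sees only whether a test was passed. On the negative side, [9, Counterexample 3.1] shows that a multiplicative rule which cannot reject steps may diverge for a gradient that is not globally Lipschitz. These works do not tell us which factors $\gamma_n$ can be used in (1)–(2).

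We study this question for solvable Lipschitz problems, $\rho<\frac12$ and prescribed bounded factors. Put

$$b=\ln\frac1\delta,\qquad S_n=\sum_{j=0}^{n-1}\ln\gamma_j,\qquad\Gamma=\limsup_{n\to\infty}\frac{S_n}{\sqrt{b\ln n}}\in[0,\infty].$$

For the pseudomonotone class of [1], boundedness of $\{S_n\}$ is necessary and sufficient. For monotone mappings it is not necessary: $\Gamma<1-2\rho$ is enough. Convergence can fail in a Hilbert space once $\Gamma>1$, so the two bounds meet as $\rho\to0$. It can fail in $\mathbb R^3$ once $\Gamma>\sqrt2$. In particular, no constant factor greater than one is safe.

The threshold comes from a balance between two effects. The failed tests that undo a growth of $e^{S_n}$ can amplify a displacement by about $e^{S_n^2/(2b)}$. Monotonicity, on the other hand, makes displacements decay like a power of $n$.

The last-iterate estimates for Popov's method in [10], [11] need steps of order $1/L$, while our steps may be unbounded. We obtain the decay by comparing the iterates with proximal point sequences started at every index. Viewing extragradient methods as inexact proximal methods is an idea from [12], [13], and inequality (3) below is of the type used in [12]. The constant $\frac12$ is known for fixed steps [14].

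Section 2 collects the tools. Section 3 contains the convergence theorems, the counterexamples and an illustration with the parameters used in [1].

## 2. Preliminaries

We write $P_C$ for the metric projection, $N_C$ for the normal cone, $\mathrm{Sol}(A,C)$ for the solution set, and $t_+=\max\{t,0\}$.

**Proposition 2.1.** [15] *The mapping $P_C$ is nonexpansive, and $y=P_C(x)$ if and only if $y\in C$ and $x-y\in N_C(y)$.*

**Definition 2.1.** The mapping $A$ is *monotone* if $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y\in C$. It is *pseudomonotone* if, for all $x,y\in C$, $\langle A(y),x-y\rangle\ge0$ implies $\langle A(x),x-y\rangle\ge0$.

**Proposition 2.2.** [15], [16] *If $A$ is monotone and continuous on $C$, then $A+N_C$ is maximal monotone. Hence its resolvents are defined on all of $\mathcal H$. Moreover, if $y^n\rightharpoonup\bar x$, $v^n\in(A+N_C)(y^n)$ and $v^n\to0$, then $\bar x\in\mathrm{Sol}(A,C)$.*

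**Lemma 2.1.** (Opial, see [15]) *Let $Z\subset\mathcal H$ be nonempty. If $\|x^n-z\|$ converges for every $z\in Z$ and all weak sequential cluster points of $\{x^n\}$ lie in $Z$, then $\{x^n\}$ converges weakly to a point of $Z$.*

**Lemma 2.2.** *If $q$ is convex and differentiable, then $(t,z)\mapsto(-q(z),t\nabla q(z))$ is monotone on $\{t\ge0\}$.*

*Proof.* The relevant inner product equals

$$t\,[q(z')-q(z)-\langle\nabla q(z),z'-z\rangle]+t'\,[q(z)-q(z')-\langle\nabla q(z'),z-z'\rangle]\ge0.\qquad\square$$

**Lemma 2.3.** *Fix $D\ge1$, and let $m=m(\lambda,D)$ be the largest integer with $\delta^{m+1}\lambda\ge D$. As $\lambda\to\infty$,*

$$m=\frac{\ln\lambda}b+O(1),\qquad\ln\prod_{j=0}^{m-1}(\delta^j\lambda)=\frac{(\ln\lambda)^2}{2b}+O(\ln\lambda).$$

*Proof.* The first formula is immediate. The logarithm of the product is $m\ln\lambda-bm(m-1)/2$. $\square$

## 3. Main Results

**Assumption 3.1.** The following conditions are in force throughout, and all our counterexamples satisfy them.

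(A1) $A$ is pseudomonotone and $L$-Lipschitz on $C$, and $\mathrm{Sol}(A,C)\ne\emptyset$.

(A2) $\lambda_0>0$, $\delta\in(0,1)$, $\rho\in(0,\frac12)$, and $\{\gamma_n\}\subset[1,\infty)$ is bounded. These parameters are arbitrary but are fixed before the problem is chosen.

**Algorithm 3.1.**

**Step 0.** Take $y^{-1},y^0,x^0\in C$ and $n=0$.

**Step 1.** Compute $x^{n+1},y^{n+1}$ by (1). If (2) holds, we say that test $n$ *passes* and put $\lambda_{n+1}=\gamma_n\lambda_n$. Otherwise it *fails*, and $\lambda_{n+1}=\delta\lambda_n$.

**Step 2.** Increase $n$ by one and return to Step 1.

For $\gamma_n\equiv1$ this is the iteration of [1]. We omit the stopping test $x^{n+1}=y^n$ used there because it does not certify a solution. For example, $C=[0,\infty)$, $A\equiv1$, $x^0=3$, $y^0=2$, $\lambda_0=1$ give $x^1=y^0=2$, while the only solution is $0$.

Write $g^n=A(y^n)$ and, for $n\ge1$,

$$e^n=\Big(\frac{\lambda_n}{\lambda_{n-1}}-1\Big)(x^n-y^n)+\lambda_n(g^n-g^{n-1}),$$

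$$a_n=\|x^n-y^n\|,\qquad\varepsilon_n=\|e^n\|,\qquad s_n=a_n+\varepsilon_n.$$

**Lemma 3.1.** *For $n\ge1$, the set $(A+N_C)(y^n)$ contains a vector of norm at most $s_n/\lambda_n$, and*

$$\|x^{n+1}-u\|^2\le\|x^n-u\|^2-a_n^2+\varepsilon_n^2-2\lambda_n\langle g^n,y^n-u\rangle\quad\forall u\in C.\tag{3}$$

*For $n\ge2$,*

$$a_n\le s_{n-1},\qquad\|y^n-y^{n-1}\|\le a_n+\varepsilon_{n-1}.\tag{4}$$

*Proof.* By (1), $\nu^n=(x^n-y^n)/\lambda_{n-1}-g^{n-1}$ belongs to $N_C(y^n)$. We have $\lambda_n(g^n+\nu^n)=x^n-y^n+e^n$, which proves the first claim. It also gives

$$\lambda_n\langle g^n,y^n-x^{n+1}\rangle\le\langle x^n-y^n+e^n,y^n-x^{n+1}\rangle.$$

Combining this with the definition of $x^{n+1}$, we get

$$\begin{aligned}\|x^{n+1}-u\|^2&\le\|x^n-u\|^2-\|x^{n+1}-x^n\|^2+2\lambda_n\langle g^n,u-x^{n+1}\rangle\\&\le\|x^n-u\|^2-a_n^2-\|y^n-x^{n+1}\|^2+2\langle e^n,y^n-x^{n+1}\rangle-2\lambda_n\langle g^n,y^n-u\rangle,\end{aligned}$$

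and (3) follows.

Next, $y^n=P_C(y^n+\lambda_n\nu^n)=P_C(x^n-\lambda_ng^n+e^n)$, so $\|x^{n+1}-y^n\|\le\varepsilon_n$. Comparing the two projections in (1) gives $a_{n+1}\le\|x^{n+1}-x^n\|\le s_n$. These two bounds imply (4). $\square$

Fix $r\in(\rho,\frac12)$ and put $\sigma=r/(1-r)<1$. An index $n\ge2$ is *good* if test $n$ passes and $|\lambda_n/\lambda_{n-1}-1|\le r-\rho$. Otherwise it is *bad*. For a real sequence $c$ and $1\le m\le N$, put

$$\|c\|_{m,N}^2=\sum_{n=m}^Nc_n^2,\qquad F(m,N)=\sum_{m<n\le N,\ n\text{ bad}}\varepsilon_n^2.$$

The letter $K$ denotes constants that may depend on the problem, the parameters and the starting points, but not on iteration indices.

**Lemma 3.2.** (i) *We have $\inf\lambda_n>0$, and at most $K(1+S_N)$ indices $n\le N$ are bad.*

(ii) *For $1\le m\le N$,*

$$\|\varepsilon\|_{m,N}^2\le\sigma^2\|a\|_{m,N}^2+2\varepsilon_m^2+2F(m,N),\tag{5}$$

$$\|s\|_{1,N}^2\le K(1+F(1,N)).\tag{6}$$

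(iii) *Suppose $\sup_NF(1,N)<\infty$. If $\dim\mathcal H<\infty$ or $A$ is monotone, then $\{x^n\}$ converges weakly to a solution.*

*Proof.* (i) A failure requires $\lambda_nL>\rho$, so $\lambda_n\ge\min\{\lambda_0,\delta\rho/L\}$. If $i$ tests fail before index $n$, then

$$\lambda_n\le\lambda_0e^{S_n-ib}.\tag{7}$$

Thus $i\le K(1+S_n)$. Also, at most $KS_N$ indices $j<N$ have $\gamma_j>1+r-\rho$. A bad index is a failure, follows a failure, or follows such a $j$.

(ii) For good $n$, (2) and (4) give $\varepsilon_n\le r\varepsilon_{n-1}+(1-r)\sigma a_n$. By convexity,

$$\varepsilon_n^2\le r\varepsilon_{n-1}^2+(1-r)\sigma^2a_n^2.$$

Sum over the good $n\in(m,N]$ and add $\varepsilon_m^2+F(m,N)$ to both sides. Since $1-r>\frac12$, we obtain (5).

For a solution $x^*$, pseudomonotonicity and (3) give

$$\|x^{n+1}-x^*\|^2\le\|x^n-x^*\|^2-a_n^2+\varepsilon_n^2.\tag{8}$$

Hence $\|a\|_{1,N}^2\le K+\|\varepsilon\|_{1,N}^2$. Together with (5) and $\sigma<1$, this proves (6).

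(iii) By (6), $\sum s_n^2<\infty$. Thus $x^n-y^n\to0$, and (8) shows that $\|x^n-x^*\|$ converges for every solution $x^*$. By Lemma 3.1 and (i), there are $v^n\in(A+N_C)(y^n)$ with $v^n\to0$. All weak sequential cluster points are therefore solutions, by continuity of $A$ in finite dimension and by Proposition 2.2 in the monotone case. Apply Lemma 2.1. $\square$

We first treat the class of problems considered in [1].

**Theorem 3.1.** *If $\{S_n\}$ is bounded and $\mathcal H=\mathbb R^M$, then $\{x^n\}$ converges to a solution. If $\{S_n\}$ is unbounded, there are a Lipschitz pseudomonotone mapping on $C=\mathbb R$, with unique solution $0$, and starting points for which $|x^n|\to\infty$.*

*Proof.* In the first case there are finitely many bad indices, so Lemma 3.2 applies.

Let $S_n\to\infty$. We assign the values $g^n$ at the points $y^n$ in stages and then interpolate. With $p_n=\lambda_ng^n$, iteration (1) reads

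$$x^{n+1}=x^n-p_n,\qquad y^{n+1}=x^{n+1}-p_n.$$

A stage starts at an index $m$ where, up to a common change of sign, $x^m=R>0$ and $y^m\in[2R,3R]$. All points used in earlier stages have modulus at most $0.3R$. For the first stage take $x^0=1$ and $y^{-1}=y^0=2$.

Test $m$ has the same outcome for all sufficiently small $p_m>0$. Let this outcome determine $\lambda_{m+1}$. For $N\ge m+3$, prescribe

$$\lambda_{n+1}=\gamma_n\lambda_n\quad(m<n<N),\qquad p_{n+1}=(\gamma_n+\rho)p_n\quad(m\le n\le N-2),$$

normalized by $p_{N-1}=\rho R/10$. As $N\to\infty$, we have $p_m\to0$ and $\lambda_N\to\infty$. Fix $N$ so that $p_m$ is small enough and $\lambda_N\ge1$.

Since $\sum_{n=m}^{N-1}p_n\le(1+\rho)R/10$, the points $x^n,y^n$ with $m<n\le N$ lie in $[0.8R,R]$. Moreover,

$$y^{n-1}-y^n=2p_{n-1}-p_{n-2}\ge p_{n-1}\qquad(m+2\le n\le N).$$

Test $m+1$ passes, because its left side is at most $p_{m+1}\le\rho R$ and $y^m-y^{m+1}\ge R$. For $m+2\le n<N$, the left side of test $n$ equals $\rho p_{n-1}$, so this test passes too. The prescribed steps are therefore those of the algorithm.

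Finally put $p_N=x^N+10R$. Then $x^{N+1}=-10R$, $y^{N+1}\in[-21R,-20R]$ and $\lambda_{N+1}\ge\delta$. The next stage starts at $N+1$, with the opposite sign and with $10R$ in place of $R$. Consequently $|x^n|\to\infty$, and all steps are at least $\lambda_*=\delta\min\{\lambda_0,\delta\}$.

Let $A$ be the piecewise affine function with $A(0)=0$ and $A(y^n)=g^n$. Between consecutive nodes among $y^{m+1},\dots,y^{N-1}$, its slope is at most $\rho/\lambda_*$ in modulus, by (2). Any other two neighbouring nodes, of which the outer one belongs to this stage, are at least $\rho R/10$ apart. Their values have modulus at most $11R/\lambda_*$. Hence $A$ is Lipschitz. Since $yA(y)>0$ for $y\ne0$, it is pseudomonotone and $0$ is the only solution. $\square$

For monotone mappings, unbounded total growth becomes admissible.

**Theorem 3.2.** *If $A$ is monotone and $\Gamma<1-2\rho$, then $\{x^n\}$ converges weakly to a solution of* VI(A,C).

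*Proof.* Choose $r\in(\rho,\frac12)$ and $\beta$ with $\Gamma^2<\beta<(1-2r)^2$. By Lemma 3.2, it suffices to bound $F(1,N)$.

*Comparison with a proximal sequence.* Fix $1\le m\le N$. By Proposition 2.2, we can define

$$u^m=x^m,\qquad u^n=u^{n+1}+\lambda_nv^n,\qquad v^n\in(A+N_C)(u^{n+1})\quad(n\ge m).$$

Monotonicity gives $\langle v^{n+1}-v^n,v^{n+1}\rangle\le0$, so $\|v^n\|$ is nonincreasing. It also gives $\langle g^n,y^n-u^{n+1}\rangle\ge\langle v^n,y^n-u^{n+1}\rangle$. Taking $u=u^{n+1}$ in (3) and expanding, we find

$$\|x^{n+1}-u^{n+1}\|^2\le\|x^n-u^n\|^2-\|x^n-y^n-\lambda_nv^n\|^2+\varepsilon_n^2.$$

The case $n=m$ shows that $\lambda_m\|v^m\|\le s_m$. Summation and Minkowski's inequality then give

$$\|a\|_{m,N}\le\|\varepsilon\|_{m,N}+\frac{s_m}{\lambda_m}\|\lambda\|_{m,N}.$$

By (5), $\|\varepsilon\|_{m,N}\le\sigma\|a\|_{m,N}+D$, where $D=\sqrt2\,s_m+\sqrt{2F(m,N)}$. Since $(1-\sigma)/(1+\sigma)=1-2r$, it follows that

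$$(1-2r)\|s\|_{m,N}\le(1-\sigma)\|a\|_{m,N}+D\le\frac{s_m}{\lambda_m}\|\lambda\|_{m,N}+2D.$$

By Young's inequality, there is a constant $K_1>0$, depending only on $r$ and $\beta$, such that

$$\beta\|s\|_{m,N}^2\le\frac{s_m^2}{\lambda_m^2}\|\lambda\|_{m,N}^2+K_1s_m^2+K_1F(m,N).\tag{9}$$

*Decay of $s_N$.* Let $m_0=\lceil N/2\rceil$ and $\Lambda=\lambda_0e^{S_N}$, so that $\lambda_n\le\Lambda$ for $n\le N$. For $m_0\le m\le N$, put

$$T_m=\|\lambda\|_{m,N}^2+(K_1+1)\Lambda^2,\qquad W_m=\Big(\|s\|_{m,N}^2-\frac{K_1}\beta F(m_0,N)\Big)_+.$$

For $m<N$, (9) gives $s_m^2\ge\beta W_m\lambda_m^2/T_{m+1}$. Using $1-\beta t\le(1+t)^{-\beta}$ for $t\ge0$, we obtain

$$W_{m+1}=(W_m-s_m^2)_+\le W_m\Big(\frac{T_{m+1}}{T_m}\Big)^\beta.$$

Iterate this from $m_0$ to $N$. Since $T_N/T_{m_0}\le K\Lambda^2/N$, (6) yields

$$s_N^2\le Ke^{2S_N}N^{-\beta}(1+F(1,N))+KF(\lceil N/2\rceil,N).\tag{10}$$

*The bad indices.* We may assume that there are infinitely many, $n_1<n_2<\cdots$. Put $f_j=\varepsilon_{n_j}^2$. Let $\mu_j=1$ if test $n_j$ passes, and $\mu_j=\max\{1,\lambda_{n_j}/\lambda_0\}$ if it fails. The ratios $\lambda_n/\lambda_{n-1}$ are bounded. Hence (4), together with (2) or Lipschitz continuity respectively, gives

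$$f_j\le K\mu_j^2s_{n_j-1}^2.$$

Fix $J$, and write $S=S_{n_J}$ and $X=e^{2S}(1+\sum_{i<J}f_i)$. Apply (10) with $N=n_j-1$, where $j\le J$. The bad indices in its last term are at least $n_j/2$, so

$$n_j^\beta f_j\le K\mu_j^2\Big(X+\sum_{i<j}n_i^\beta f_i\Big).$$

By induction on $j$,

$$n_J^\beta f_J\le X\prod_{j\le J}(1+K\mu_j^2).$$

Lemma 3.2 gives $J\le K(1+S)$, and (7) gives

$$\sum_{j\le J}\ln\mu_j\le\sum_{i\ge0}(S-ib)_+\le\frac{S^2}{2b}+S.$$

Therefore

$$f_J\le n_J^{-\beta}\exp\Big(\frac{S^2}b+K(1+S)\Big)\Big(1+\sum_{i<J}f_i\Big).$$

Put $\eta=(\beta-\Gamma^2)/2>0$. By the definition of $\Gamma$, for all large $J$ we have

$$1+\sum_{i\le J}f_i\le(1+n_J^{-\eta})\Big(1+\sum_{i<J}f_i\Big).$$

Finally, $J\le K\sqrt{\ln n_J}$ implies $\sum_Jn_J^{-\eta}<\infty$. Hence $\sum f_j<\infty$. $\square$

We now show that the order $\sqrt{\ln n}$ cannot be improved, even in dimension three. In the example, one coordinate drifts slowly while the step grows, and then starts an oscillation in the other two. The oscillation ends by resetting itself, and the process repeats.

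**Theorem 3.3.** *If $\Gamma>\sqrt2$, there are a monotone Lipschitz mapping on $C=[0,1]\times[0,2]^2$ and starting points for which $\{x^n\}$ diverges and has a cluster point outside $\mathrm{Sol}(A,C)$.*

*Proof.* Write points as $(t,z)$ with $z\in[0,2]^2$. Put $\ell=(1,-1)$, $B=4/(1-2\rho)$ and

$$f(z)=\tfrac12(z_1-z_2)^2+2\big(z_1+z_2-\tfrac12\big)_+^2,\qquad q(z)=(z_1+z_2-1)_+^2.$$

We take

$$A(t,z)=\big(-\varphi(t)-q(z),\ \nabla f(z)+t\nabla q(z)-h(t)\ell\big),$$

where $\varphi,h$ will be Lipschitz functions with $(h')^2\le-\varphi'$ almost everywhere.

Such a mapping is Lipschitz on $C$. To check monotonicity, put $\zeta=z_1-z_2$ and let $\Delta$ denote differences between two points. The Cauchy–Schwarz inequality gives $(\Delta h)^2\le-\Delta\varphi\,\Delta t$. By Lemma 2.2 and convexity of the second term of $f$,

$$\langle\Delta A,\Delta(t,z)\rangle\ge(\Delta h)^2+(\Delta\zeta)^2-\Delta h\,\Delta\zeta\ge0.$$

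*Choice of a stage.* Stage $k$ starts at an index $n_k$ with $x^{n_k}=y^{n_k}=(t_k,0)$. Initially $n_1=0$, $t_1=0$ and $y^{-1}=y^0$. Put $\kappa_k=10^{-k}$. For a large $N$, prescribe passes at $n_k\le n<N$ and failures at $N\le n\le E+1$, where $E=N+m(\lambda_N,B+1)$. This determines the steps, and $\lambda_n\ge B+1\ge5$ for $N\le n\le E+1$.

For $\tau>0$, define

$$\zeta_N=0,\qquad\zeta_{n+1}=-2\lambda_n(\zeta_n-\tau)\quad(N\le n<E).\tag{11}$$

Then $\zeta_{N+1}=2\lambda_N\tau$. From then on the signs alternate and $|\zeta_{n+1}|\ge\lambda_n|\zeta_n|$. Since (11) is homogeneous in $\tau$, we can choose $\tau=\tau_k$ so that

$$|\zeta_E|=1+\sqrt{\kappa_k/\lambda_E}.$$

In particular $|\zeta_E|\le2$, and $|\zeta_n|\le\frac12$ for $n<E$.

With the earlier stages fixed, $\ln\lambda_N=S_N+O(1)$. Lemma 2.3 gives

$$\ln\big(\tau\lambda_N(E+1)\big)\le\ln N-\frac{S_N^2}{2b}+O(S_N).$$

As $\Gamma>\sqrt2$, the right side tends to $-\infty$ along a subsequence. Fix $N\ge n_k+2$ such that

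$$\lambda_{N-1}\ge1,\qquad4B\tau\lambda_N(E+1)\le\rho\kappa_k,\qquad B\tau_k\le\tau_{k-1}\ \text{ if }k\ge2.\tag{12}$$

The first coordinates $X_n,Y_n$ of $x^n,y^n$ are to satisfy $X_{n+1}=X_n+p_n$ and $Y_{n+1}=X_{n+1}+p_n$, where

$$p_n=\begin{cases}B\tau\lambda_n,&n_k\le n<N,\\2\tau\lambda_n,&N\le n<E,\\2\tau\lambda_E+\kappa_k,&n=E.\end{cases}$$

Since $p_n$ is nondecreasing for $n_k\le n<N$, and by (12),

$$Y_n\in[t_k,X_N]\quad(n_k\le n<N),\qquad Y_n\in[X_N+\tau,\ t_k+\kappa_k/2]\quad(N\le n\le E).$$

Set $t_{k+1}=X_{E+1}$ and $n_{k+1}=E+2$. Then $\kappa_k\le t_{k+1}-t_k\le2\kappa_k$. Thus $t_k\uparrow t_\infty\le\frac29$ and $t_\infty-t_{k+1}<\kappa_k$, which gives $t_\infty<Y_{E+1}<1$.

*Definition of $\varphi$ and $h$.* For every stage, set

$$(\varphi,h)=\begin{cases}(B\tau_k,0)&\text{on }[t_k,X_N],\\(2\tau_k,\tau_k)&\text{on }[X_N+\tau_k,\ t_k+\kappa_k/2],\\(B\tau_{k+1},0)&\text{on }[t_k+\kappa_k/2+\tau_k,\ t_{k+1}].\end{cases}$$

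Interpolate affinely on the two gaps. There $|h'|=1$ and $1\le-\varphi'\le B$. Put $\varphi=h=0$ on $[t_\infty,1]$. Since $\tau_k\to0$, these functions have the required properties, and $(t_\infty,0)$ is a solution.

*The iterates.* Suppose the steps are as prescribed. Up to index $N$ the $z$-parts vanish. For $N\le n\le E$, induction shows that the $z$-part of $y^n$ is $((\zeta_n)_+,(-\zeta_n)_+)$, and that of $x^n$ is half of it. Indeed, for $n<E$ the $z$-part of $g^n$ is $(\zeta_n-\tau)\ell$. Since $|\zeta_n-\tau|\ge|\zeta_n|/2$, the projection resets the previously positive coordinate to zero, and the other coordinate follows (11).

At $n=E$, the term $q$ contributes exactly $\kappa_k$ to $p_E$. Both $z$-coordinates of $g^E$ are at least $3|\zeta_E|-2-\tau\ge\frac12$, so the $z$-parts of $x^{E+1}$ and $y^{E+1}$ vanish. Then $g^{E+1}=0$, and $x^{E+2}=y^{E+2}=(t_{k+1},0)$ as required.

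*The tests.* It remains to confirm the prescribed outcomes. Write $\Delta g=g^n-g^{n-1}$ and $\Delta y=y^n-y^{n-1}$.

- At $n=n_k$ with $k\ge2$, we have $\lambda_n\|\Delta g\|=\lambda_nB\tau\le\rho\kappa_k\le\rho\|\Delta y\|$. At $n=0$ and for $n_k<n<N$, we have $\Delta g=0$. These tests pass.
- At $n=N$, we have $\lambda_N\|\Delta g\|\ge(B-2)\tau\lambda_N>2\rho B\tau\lambda_N\ge\rho\|\Delta y\|$. This test fails.
- For $N<n\le E$, put $d=|\zeta_n-\zeta_{n-1}|\ge2\lambda_N\tau$. The component of $\Delta g$ along $(0,\ell)$ gives $\|\Delta g\|\ge d$, while $\|\Delta y\|\le d+2B\tau\lambda_N\le(B+1)d$. These tests fail.
- At $n=E+1$, we have $\lambda_n\|\Delta g\|\ge\frac52>\rho\operatorname{diam}C$. This test fails.

Thus the constructed sequence is generated by Algorithm 3.1. We have $x^{n_k}\to(t_\infty,0)$, while the points $x^E$ accumulate at $(t_\infty,\frac12,0)$ or $(t_\infty,0,\frac12)$. At either of the latter points $\bar x$,

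$$\langle A(\bar x),(t_\infty,0)-\bar x\rangle=-\tfrac14,$$

so $\bar x$ is not a solution. $\square$

To reach the constant $1$, we replace the drift by a family of slow rotations. Let $U=L^2([0,1];\mathbb C)$ with the real inner product $\operatorname{Re}\int u\bar v$, and let $(Ju)(t)=itu(t)$. Then $\|J\|=1$ and $\langle Ju,u\rangle=0$.

**Lemma 3.3.** *Let $\{\lambda_n\}$ be positive, eventually nondecreasing and unbounded. Given $N$, put $\omega=\lambda_N^{-2}N^{-1/2}$, and run (1) with $C=U$, $A=\omega J$ and $x^0=y^0=1$. For all large $N$, the iterates up to index $N$ have norm at most $2$, and there are a unit vector $\psi$ and $c>0$ with*

$$\langle y^n,\psi\rangle\le c\quad(0\le n<N),\qquad\langle y^N,\psi\rangle\ge c+\omega.$$

*Proof.* All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in $n\le N$. Put $\theta_n=\omega\sum_{j<n}\lambda_j$ and $\chi=\omega\lambda_N$. For large $N$ we have $\omega\lambda_n\le\chi$ for $n\le N$. As long as the iterates are pointwise bounded by $2$,

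$$|y^{n+1}-x^{n+1}|\le2\chi,\qquad|x^{n+1}-e^{-it\omega\lambda_n}x^n|\le3\chi^2.$$

Since $N\chi^2\to0$, induction shows that $x^n(t)$ and $y^n(t)$ equal $e^{-it\theta_n}+o(1)$, uniformly in $t$. This proves the norm bound.

Take $\psi(t)=e^{-it(\theta_N+1)}$ and $r_n=\theta_N+1-\theta_n$. Both $X_n=\langle x^n,\psi\rangle$ and $Y_n=\langle y^n,\psi\rangle$ equal $(\sin r_n)/r_n+o(1)$. Also

$$D_n:=\langle-Jy^n,\psi\rangle=\int_0^1t\sin(tr_n)\,dt+o(1).$$

The integral is concave in $r_n\in[1,2]$ and exceeds $0.3$ at both endpoints. Hence $D_n\ge\frac14$ whenever $r_n\le2$. With $p_n=\omega\lambda_nD_n$ and $p_{-1}=0$, we have

$$X_{n+1}=X_n+p_n,\qquad Y_n=X_n+p_{n-1}.$$

Set $c=X_N+p_{N-1}/2=\sin1+o(1)$. Then $Y_N-c\ge\omega\lambda_{N-1}/8\ge\omega$ for large $N$.

Now let $n<N$. If $r_n>2$, then $Y_n\le\frac12+o(1)<c$. If $r_n\le2$, then $X_{n+1}\le X_N$, so $Y_n\le X_N+p_{n-1}-p_n$. When $n\ge1$ and $\lambda_{n-1}\le\lambda_n$,

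$$p_{n-1}-p_n\le\omega\lambda_{n-1}\|y^n-y^{n-1}\|=o(\omega\lambda_{N-1}).$$

The remaining indices form a fixed finite set, on which $p_{n-1}-p_n=O(\omega)=o(\omega\lambda_{N-1})$. In both cases $Y_n\le c$. $\square$

**Theorem 3.4.** *If $\Gamma>1$, there are a solvable monotone Lipschitz problem in a separable Hilbert space and starting points for which $\|x^n\|\to\infty$.*

*Proof.* We construct blocks $(A_k,C_k)$ in $U\times\mathbb R^2$, with $0\in C_k$, $A_k(0)=0$ and a common Lipschitz constant. Let $\mathcal P_k$ be the product of the first $k$ blocks. We arrange that, in the run on $\mathcal P_k$, each block eventually stays at a zero of its mapping of norm at least $2$. For the empty product $\mathcal P_0$, all tests pass.

Suppose $\mathcal P_{k-1}$ has been built. Its run has finitely many failures, so its steps satisfy the hypotheses of Lemma 3.3 and $\ln\lambda_N=S_N+O(1)$. Call the positive number

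$$\lambda_n^2\|g^n-g^{n-1}\|^2-\rho^2\|y^n-y^{n-1}\|^2$$

the *margin* of a failed test $n$. Choose $\alpha\in(0,2^{-k}]$ so that $4\alpha^2$ is at most $2^{-k}$ times each margin.

*A provisional block.* Take a large $N=N_k\ge k$, later than all failures and all motion in $\mathcal P_{k-1}$. With $\omega,\psi,c$ from Lemma 3.3, put

$$\eta=\lambda_N^{-2},\qquad h(u)=\min\{(\langle u,\psi\rangle-\alpha c)_+,\ \alpha\omega\},\qquad\tau=\eta\alpha\omega.$$

On $\{u\in U:\|u\|\le1\}\times\mathbb R$, consider

$$\widehat A(u,z)=\big(\omega Ju+\eta^2h(u)\psi,\ z-\eta h(u)\big).$$

It is monotone, because $\Delta h\,\langle\Delta u,\psi\rangle\ge(\Delta h)^2$ and $\eta^2(\Delta h)^2-\eta\,\Delta h\,\Delta z+(\Delta z)^2\ge0$. Append this block to $\mathcal P_{k-1}$, with all three starting points equal to $(\alpha,0)$.

On $\{z=0\}$, the Lipschitz constant of $\widehat A$ is at most $3\lambda_N^{-2}\le\rho/\lambda_N$ for large $N$. We claim that no test $n\le N$ changes its outcome. As long as the earlier outcomes are unchanged, the new block has $z=0$ and follows $\alpha$ times the sequence of Lemma 3.3. It satisfies (2) on its own, so passes remain passes. It lowers each margin by at most $\rho^2(4\alpha)^2\le4\alpha^2$, so failures remain failures. The claim follows by induction.

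Let $\xi_n,\zeta_n$ be the $z$-coordinates of $x^n,y^n$ in this block. Lemma 3.3 gives $\xi_{N+1}=\lambda_N\tau$ and $\zeta_{N+1}=2\lambda_N\tau$. Afterwards, for some $h_n\in[0,\tau]$,

$$\xi_{n+1}=\xi_n-\lambda_n(\zeta_n-h_n),\qquad\zeta_{n+1}=\xi_n-2\lambda_n(\zeta_n-h_n).$$

Put $E=N+m(\lambda_N,4)$. Whatever the outcomes of the tests, $\lambda_n\ge\delta^{n-N}\lambda_N\ge4$ for $N\le n\le E$. If $|\zeta_n|\ge\max\{|\xi_n|,4\tau\}$, then $\lambda_n|\zeta_n-h_n|\ge\frac34\lambda_n|\zeta_n|$. It follows that

$$|\zeta_{n+1}|\ge\max\{|\xi_{n+1}|,\ \lambda_n|\zeta_n|\}.$$

By induction this holds for $N<n<E$. Hence, by Lemma 2.3, the number $R=|\zeta_E|$ satisfies

$$\ln R\ge\frac{S_N^2}{2b}-\frac12\ln N-O(S_N).$$

Since $\Gamma>1$, we can fix $N$ with $R\ge1$. Note that $|\zeta_n|\le R/4$ for $n<E$.

*Stopping the block.* Put $q(z)=20(|z|-R/2)_+^2/R$ and

$$C_k=\{(u,z,w):\|u\|\le1,\ w\ge0,\ \|u\|+|z|+w\le2R\},$$

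$$A_k(u,z,w)=\big(\widehat A(u,z),0\big)+\big(0,\ wq'(z),\ -q(z)\big).$$

This mapping is monotone by Lemma 2.2. Its Lipschitz constant is bounded by an absolute constant, since $|q'|\le60$ and $|wq''|\le80$ on $C_k$. It vanishes at $0$ and at $P=(0,0,2R)$.

Replace the provisional block by this one, starting with $w=0$. The iterates and steps up to index $E$ are unchanged. Indeed, $q$ and $q'$ vanish at $\zeta_n$ for $n<E$, and the projections onto the larger set $\{\|u\|\le1,\ w\ge0\}$ already lie in $C_k$.

The cone $N_{C_k}(P)$ contains every $(u,z,w)$ with $w\ge\max\{\|u\|,|z|\}$. In this block, the first two components of $-g^E$ have norm at most $2R$, and the third equals $5R$. The first two components of $x^E$ have norm at most $R$. Since $5\lambda_ER-2R\ge R+2\lambda_ER$, both $-g^E$ and $x^E-\lambda_Eg^E-P$ lie in this cone. Thus $x^{E+1}=y^{E+1}=P$ in this block, and it never moves again. This completes the induction.

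*The infinite product.* In the Hilbert sum of the blocks, let $C=\{x:x_k\in C_k\ \forall k\}$ and $A(x)=(A_k(x_k))_k$. Then $A$ is monotone and Lipschitz, $0$ is a solution, and $P_C$ acts blockwise. The starting points are square summable.

Fix $n$. All blocks with $k>n$ satisfy test $n$ on their own. If that test fails in $\mathcal P_n$, its margin keeps at least the fraction $\prod_{k>n}(1-2^{-k})>0$ of its value when these blocks are added. By induction on $n$, the full run therefore has the outcomes and block iterates constructed above. Each block eventually has norm at least $2$, so $\|x^n\|\to\infty$. $\square$

**Example 3.1.** Take $\rho=0.3$ and $\delta=0.9$, as in the experiment of [1]. For

$$\gamma_n=1+\frac{c}{(n+2)\sqrt{\ln(n+2)}},\qquad c>0,\tag{13}$$

we have $S_n\sim2c\sqrt{\ln n}$, so $\Gamma=2c/\sqrt b\approx6.16\,c$. Table 1 applies Theorems 3.1–3.4 to this and other choices.

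**Table 1.** *Is convergence guaranteed on all solvable Lipschitz problems of the given class?*

| $\gamma_n$ | Pseudomonotone, $\mathbb R^M$ | Monotone, $\mathbb R^M$, $M\ge3$ | Monotone, Hilbert spaces (weak) |
|---|---|---|---|
| $1+(n+1)^{-2}$ | yes | yes | yes |
| $1+1/((n+2)\ln(n+2))$ | no | yes | yes |
| (13), $c=0.06$ | no | yes | yes |
| (13), $c=0.17$ | no | not decided here | no |
| (13), $c=0.23$ | no | no | no |
| $1+c/(n+1)$, any $c>0$ | no | no | no |
| any constant $\gamma>1$ | no | no | no |

## 4. Conclusion

We have examined how far the step-size rule of [1] can be improved by prescribed bounded growth factors. For Lipschitz pseudomonotone problems in Euclidean spaces, the convergence guarantee survives exactly when $\prod\gamma_n<\infty$. For Lipschitz monotone problems, the critical order of $\sum_{j<n}\ln\gamma_j$ is $\sqrt{\ln(1/\delta)\ln n}$ in every dimension from three on. Convergence holds for $\Gamma<1-2\rho$. It can fail for $\Gamma>1$ in a Hilbert space and for $\Gamma>\sqrt2$ in $\mathbb R^3$, with problems and starting points chosen according to the parameters. We have not determined what happens between these constants.

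## REFERENCES

[1] D.H. Linh and N.T. Thang, "A new iterative method for solving pseudomonotone variational inequalities," *TNU Journal of Science and Technology*, 2023, doi: 10.34238/tnu-jst.7344.

[2] L.D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Mathematical Notes*, vol. 28, no. 5, 1980.

[3] T.N. Hai, "Two modified extragradient algorithms for solving variational inequalities," *Journal of Global Optimization*, vol. 78, pp. 91–106, 2020.

[4] B.S. He, H. Yang, and S.L. Wang, "Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities," *Journal of Optimization Theory and Applications*, vol. 106, pp. 337–356, 2000.

[5] H. Liu and J. Yang, "Weak convergence of iterative methods for solving quasimonotone variational inequalities," *Computational Optimization and Applications*, vol. 77, pp. 491–508, 2020.

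[6] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Mathematical Programming*, vol. 184, pp. 383–410, 2020.

[7] L. Shen and F. Kılınç-Karzan, "Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities," arXiv:2604.07662, 2026.

[8] H. Ou, A. Themelis, and P. Latafat, "An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity," arXiv:2609.15936, 2026.

[9] N. Surjanovic, A. Bouchard-Côté, and T. Campbell, "AutoGD: Automatic learning rate selection for gradient descent," arXiv:2510.09923, 2025.

[10] E. Gorbunov, A. Taylor, and G. Gidel, "Last-iterate convergence of optimistic gradient method for monotone variational inequalities," *Advances in Neural Information Processing Systems*, vol. 35, 2022.

[11] Y. Cai, A. Oikonomou, and W. Zheng, "Finite-time last-iterate convergence for learning in multi-player games," *Advances in Neural Information Processing Systems*, vol. 35, 2022.

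[12] M.V. Solodov and B.F. Svaiter, "A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Analysis*, vol. 7, pp. 323–345, 1999.

[13] A. Mokhtari, A. Ozdaglar, and S. Pattathil, "A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach," *Proceedings of AISTATS*, 2020.

[14] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "On the convergence of single-call stochastic extra-gradient methods," *Advances in Neural Information Processing Systems*, vol. 32, 2019.

[15] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[16] R.T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Transactions of the American Mathematical Society*, vol. 149, pp. 75–88, 1970.
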